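# A short convergence proof for a nonmonotonic trust region method with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Zhang and Zhu for their nonmonotonic reduced Hessian trust region method. The assumptions are theirs: twice continuously differentiable data, iterates in a compact set on which the constraint gradients are independent, and positive definite model matrices which are bounded together with their inverses. We show that the radius never falls below a fixed multiple of the current Karush-Kuhn-Tucker residual. One telescoping sum then shows that the residuals are square summable, so every accumulation point is a Karush-Kuhn-Tucker point. No continuity of the null space basis is needed. We also show that the accompanying superlinear convergence theorem fails for some admissible parameters. Under its hypotheses, with the Hessian accuracy condition imposed on trial steps, we determine exactly when the two-step superlinear rate holds.

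## 1. Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t. } c(x)=0, \tag{1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $m\le n$. Write $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$. The reduced Hessian methods of Coleman and Conn [3] and Nocedal and Overton [10] use a factorization

$$A(x)=Y(x)R(x), \tag{2}$$

in which $R$ is nonsingular and upper triangular and $(Y\ Z)$ is an orthogonal matrix. With the reduced gradient $\tilde g=Z^Tg$ and the multiplier $\lambda=R^{-1}Y^Tg$, we have

$$g=Z\tilde g+A\lambda. \tag{3}$$

Let $L(x,\lambda)=f(x)-\lambda^Tc(x)$ and $W=\nabla_{xx}^2L$. We measure optimality by the residual

$$\chi(x)=\|c(x)\|+\|\tilde g(x)\|=\|c(x)\|+\|P(x)g(x)\|, \tag{4}$$

where $P=ZZ^T=I-A(A^TA)^{-1}A^T$. The residual is independent of the choice of $Z$, and it vanishes exactly at the Karush-Kuhn-Tucker (K-K-T) points.

Grippo, Lampariello and Lucidi [9] introduced the practice of comparing a trial value with the largest of several earlier values. Nonmonotonic trust region methods for constrained problems were later studied by Zhu [18], Toint [15], and Zhang and Zhu [17]. The main global result of [17], its Theorem 3.2, states that every accumulation point at which $Z^Tg$ is continuous is a K-K-T point. After the usual model estimates, its proof has three stages. The first proves $\liminf\chi(x_k)=0$ by contradiction. The second proves convergence of the merit values by an induction quoted from [9]. The third obtains another contradiction from two interlaced subsequences which enter and leave a ball.

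In this paper we replace these stages by one inequality and one sum. The inequality says that the accepted radius $\delta_k$ satisfies

$$\delta_k\ge\chi(x_k)/Q \tag{5}$$

for a constant $Q$. It holds because, when the radius is small relative to the residual, the radius grows by a fixed factor while the residual hardly changes in relative terms. By (5), the predicted reduction is at least a fixed multiple of $\chi(x_k)^2$, just as in a line search method.

The closest earlier argument is that of Dai [5] for unconstrained line searches. He sums the least decrease over each block of iterations and bounds the growth of the gradient within a block, and we borrow both ideas. Grapiglia and Sachs [8] give another simplified line search analysis, but for the maximum rule it still uses convergence of the function values and yields a lower limit. For trust regions, the customary lower bound on the radius involves the *smallest residual so far*; see Rieussec and Bastin [13]. That bound is too weak for Dai's argument. Concise analyses are known when the algorithm is designed to make the radius a multiple of the gradient norm [4, 14]. Our observation is that the ordinary update used in [17] already enforces (5).

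Zhang and Zhu also state a superlinear convergence theorem [17, Theorem 4.1]. It cannot be proved as stated, because there is a counterexample. We prove a corrected version, which is governed by the same ratio $\chi(x_k)/\delta_k$.

Section 2 recalls the algorithm, and Section 3 contains the whole proof of global convergence. Section 4 treats the local rate, and Section 5 gives the counterexample. No result of [17] is assumed. Norms are Euclidean, and a subscript $k$ or $*$ on a function denotes its value at $x_k$ or $x_*$.

## 2. Algorithm

Given a symmetric positive definite matrix $B_k$ and a radius $\delta$, the tangential step $p^z$ is required to satisfy

$$\|p^z\|\le\min\{\delta,\|B_k^{-1}\tilde g_k\|\}, \tag{6}$$

$$-\tilde g_k^Tp^z-\tfrac12(p^z)^TB_kp^z\ge\tfrac12\|\tilde g_k\|\min\{\delta,\|\tilde g_k\|/\|B_k\|\}, \tag{7}$$

and to equal $-B_k^{-1}\tilde g_k$ whenever that vector has norm at most $\delta$. These are standard properties of the single and double dogleg steps [6, 7, 11] used in [17].

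The parameters are $0<\bar\eta\le\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\omega<1/\sqrt2$, $\rho>0$, $\delta_{\max}>0$ and an integer $M\ge0$. The method starts from $x_0$, $B_0$, a positive weight vector $r_0$, a radius in $(0,\delta_{\max})$ and $m(0)=0$. Iteration $k$ receives a radius $\delta$ and proceeds as follows.

1. Stop if $\chi_k=0$. Otherwise set
$$r_{k+1,i}=\begin{cases}r_{k,i}&\text{if } r_{k,i}\ge|\lambda_{k,i}|+\rho,\\ \max\{r_{k,i},|\lambda_{k,i}|\}+\rho&\text{otherwise,}\end{cases} \tag{8}$$
and let $\phi_k(x)=f(x)+\sum_i r_{k+1,i}|c_i(x)|$ and $u_k=-R_k^{-T}c_k$.

2. Compute $p^z$ and $\alpha=\min\{1,\delta/\|u_k\|\}$, with $\alpha=1$ if $u_k=0$. Put
$$p^y=\alpha u_k,\qquad p=Y_kp^y+Z_kp^z,\qquad x^+=x_k+p, \tag{9}$$
$$\Delta\psi=-g_k^Tp-\tfrac12(p^z)^TB_kp^z+\alpha\sum_i r_{k+1,i}|c_i(x_k)|. \tag{10}$$

3. Put $\Delta\phi=\phi_k(x_k)-\phi_k(x^+)$ and
$$\theta=\frac{\Delta\phi}{\Delta\psi},\qquad \bar\theta=\frac{\max_{0\le j\le m(k)}\phi_k(x_{k-j})-\phi_k(x^+)}{\Delta\psi}.$$
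If $\bar\theta\ge\bar\eta$, go to Step 6.

4. If $\|p^y\|<\omega\|p\|$ and $x^+$ has not yet been corrected, replace it by the corrected point
$$x^+=x_k+p+Y_kd,\quad\text{where } R_k^Td=(1-\alpha)c_k-c(x_k+p), \tag{11}$$
and return to Step 3.

5. Reject the radius: replace $\delta$ by $\gamma_1\delta$ and return to Step 2.

6. Set $x_{k+1}=x^+$, $p_k=p$ and $\delta_k=\delta$. Choose $0\le m(k+1)\le\min\{m(k)+1,M\}$ and $B_{k+1}$. Pass to the next iteration the radius
$$\begin{cases}\min\{\gamma_2\delta_k,\delta_{\max}\}&\text{if }\theta\ge\eta_2,\\ \delta_k&\text{if }\eta_1<\theta<\eta_2,\\ \gamma_1\delta_k&\text{if }\theta\le\eta_1.\end{cases} \tag{12}$$

We call each execution of Step 3 a *trial*. Thus $p$ and $\delta$ refer to any trial, while $p_k$ and $\delta_k$ refer to the accepted one. In [17] the matrices come from the BFGS formula, but our proofs use only the assumptions stated below. As in [17], we consider runs which do not stop, so $\chi_k>0$ throughout.

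## 3. Global convergence

**Assumption H1.** The iterates lie in a compact set $X$. The functions $f$ and $c$ are twice continuously differentiable on $X$, that is, on an open set containing it, and $A$ has full column rank on $X$. The matrices $B_k$ are positive definite and $\|B_k\|\le b$.

By compactness, the multipliers $\lambda_k$ are bounded, and there are constants with $\|R_k^{-1}\|\le\tau$ and $\chi_k\le\bar\chi$. By (2), (3), (6) and (9), every trial satisfies

$$\|p\|\le2\delta,\qquad A_k^Tp=-\alpha c_k,\qquad g_k^Tp=\tilde g_k^Tp^z-\alpha\lambda_k^Tc_k. \tag{13}$$

The first lemma collects routine estimates, of which (14) and (15) have counterparts in [17]. All constants, including those in $O(\cdot)$, are independent of the iteration and the trial.

**Lemma 3.1.** *Under* H1 *there are $\kappa,\sigma,C>0$ such that every trial satisfies*

$$\Delta\psi\ge\tfrac12\|\tilde g_k\|\min\{\delta,\|\tilde g_k\|/b\}+\rho\alpha\|c_k\|\ge\kappa\chi_k\min\{\delta,\chi_k\}, \tag{14}$$

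*every trial with $\|p\|\le\sigma$ satisfies*

$$x^+=x_k+p+O(\|p\|^2),\qquad\Delta\phi-\Delta\psi=O(\|p\|^2), \tag{15}$$

*and every accepted step satisfies*

$$\chi_{k+1}\le\chi_k+C\|p_k\|. \tag{16}$$

**Proof.** Substitute (13) into (10), and use (7) and $r_{k+1,i}\ge|\lambda_{k,i}|+\rho$. This gives the first inequality in (14). If $\|\tilde g_k\|\ge\chi_k/2$, the second follows from the first summand. Otherwise $\|c_k\|\ge\chi_k/2$, and it follows from

$$\alpha\|c_k\|\ge\min\{\|c_k\|,\delta/\tau\}\ge(\chi_k/\bar\chi)\min\{\chi_k/2,\delta/\tau\}.$$

For small $\sigma$ we may apply Taylor's theorem in a fixed compact neighbourhood of $X$. By (13), $c(x_k+p)=(1-\alpha)c_k+O(\|p\|^2)$, so $d=O(\|p\|^2)$ in (11). Hence, with or without a correction, $x^+=x_k+p+O(\|p\|^2)$ and

$$f(x^+)=f_k+g_k^Tp+O(\|p\|^2),\qquad c(x^+)=(1-\alpha)c_k+O(\|p\|^2).$$

The weights are bounded by (8), so (15) follows.

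Finally, $c$ and $Pg$ are continuously differentiable near $X$. So $\chi$ is locally Lipschitz, and hence Lipschitz on the compact set $X$. Moreover $\|x_{k+1}-x_k\|=O(\|p_k\|)$, by (15) if $\|p_k\|\le\sigma$ and by the boundedness of $X$ otherwise. This proves (16). ∎

The next lemma is the key step.

**Lemma 3.2.** *Under* H1, *each iteration ends after finitely many trials, and the ratios $q_k=\chi_k/\delta_k$ are bounded.*

**Proof.** Let $N\ge1$ be large. If $\delta\le\chi_k/N$, then $\|p\|\le2\bar\chi/N\le\sigma$, and (14) and (15) give $|\theta-1|=O(\delta/\chi_k)=O(1/N)$. Since $\bar\theta\ge\theta$, we can fix $N\ge2C/(\gamma_2-1)$ so large that

$$\chi_k/\delta\ge N\quad\Longrightarrow\quad\bar\theta\ge\theta\ge\eta_2\ \text{ and }\ \gamma_2\delta\le\delta_{\max}. \tag{17}$$

Such a trial is accepted, so each iteration is finite.

By (16), $\chi_{k+1}\le(q_k+2C)\delta_k$. There are three cases.

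(i) Iteration $k+1$ rejects a radius. The last one rejected is $\delta_{k+1}/\gamma_1$, so $q_{k+1}<N/\gamma_1$ by (17).

(ii) It rejects none, and $q_k<N$. Then $\delta_{k+1}\ge\gamma_1\delta_k$, so $q_{k+1}\le(N+2C)/\gamma_1$.

(iii) It rejects none, and $q_k\ge N$. Then $\delta_{k+1}=\gamma_2\delta_k$ by (17), so $q_{k+1}\le(q_k+2C)/\gamma_2\le q_k$.

Therefore $q_k\le Q:=\max\{q_0,(N+2C)/\gamma_1\}$ for all $k$. ∎

**Theorem 3.1.** *Under* H1, *the numbers $\mu_k=\min\{\chi_k,\dots,\chi_{k+M}\}$ satisfy $\sum_k\mu_k^2<\infty$. In particular $\liminf_{k\to\infty}\chi_k=0$, and some accumulation point is a K-K-T point.*

**Proof.** A weight changes only when it is below $\sup_k\|\lambda_k\|+\rho$, and it then increases by at least $\rho$. So there is a $k_0\ge M$ such that $\phi_k$ is one fixed function $\phi$ for all $k\ge k_0$. For these $k$, put $F_k=\max_{0\le j\le M}\phi(x_{k-j})$. The acceptance test, (14) and Lemma 3.2 give

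$$\phi(x_{k+1})\le F_k-a\chi_k^2,\qquad a=\bar\eta\kappa/Q. \tag{18}$$

Thus $F_k$ is nonincreasing. Applying (18) at $k,\dots,k+M$ yields $F_{k+M+1}\le F_k-a\mu_k^2$, and summation gives

$$a\sum_{k\ge k_0}\mu_k^2\le(M+1)\Big(F_{k_0}-\min_X\phi\Big).$$

The last assertion holds because $\chi$ is continuous on the compact set $X$. ∎

**Assumption H2.** There is a constant $b'$ with $\|B_k^{-1}\|\le b'$ for all $k$.

**Theorem 3.2.** *Under* H1 *and* H2,

$$\sum_{k=0}^\infty\big(\|c_k\|+\|Z_k^Tg_k\|\big)^2<\infty,$$

*and every accumulation point of $\{x_k\}$ is a K-K-T point.*

**Proof.** Put $K=\max\{\tau,b'\}$ and $\Lambda=1+CK$. By (6), (9) and (16),

$$\|p\|\le\|u_k\|+\|B_k^{-1}\tilde g_k\|\le K\chi_k,\qquad\chi_{k+1}\le\Lambda\chi_k. \tag{19}$$

Hence $\chi_{k+M}\le\Lambda^M\mu_k$, and Theorem 3.1 gives $\sum\chi_k^2<\infty$. By continuity, $\chi$ vanishes at every accumulation point. ∎

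These two theorems contain Theorems 3.1 and 3.2 of [17]. They add square summability and remove the hypothesis that $Z^Tg$ be continuous at the accumulation point.

## 4. Superlinear convergence rate

**Assumption H3.** The iterates converge to $x_*$, the matrix $Z_*^TW_*Z_*$ is positive definite, and the trials of iteration $k$ satisfy

$$\|(B_k-Z_k^TW_kZ_k)p^z\|=o(\|x^+-x_k\|)\quad\text{as }k\to\infty. \tag{20}$$

This is condition (66) of [17]. There $x_{k+1}$ denotes trial points as well as accepted points, and the condition is applied to trials before their acceptance is known. We have made that reading explicit, and we need it only for the first radius of each iteration.

Under H1–H3, Theorem 3.2 shows that $x_*$ is a K-K-T point. By (19) all trial steps tend to zero, so by (15) the right side of (20) is $o(\|p\|)$. The next lemma uses the standard calculation for a correction step, as in [17, Lemma 4.1].

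**Lemma 4.1.** *Under* H1–H3, *$\theta\to1$ along the trials which are corrected or satisfy $\|p^y\|\ge\omega\|p\|$. Consequently, for large $k$ no radius is rejected and $\delta_{k+1}\ge\gamma_1\delta_k$.*

**Proof.** We have $\|p^z\|\le\min\{\delta,b'\|\tilde g_k\|\}$ and $\|p^y\|\le\tau\alpha\|c_k\|$. So (14) gives $\|p^z\|^2+\|p^y\|=O(\Delta\psi)$, and it suffices to prove

$$\Delta\phi-\Delta\psi=o(\|p\|^2)+O(\|p\|\,\|p^y\|).$$

If $\|p^y\|\ge\omega\|p\|$, this follows from (15). For a corrected point, (11) gives

$$c(x^+)=(1-\alpha)c_k+O(\|p\|\,\|d\|),\qquad d=O(\|p\|^2). \tag{21}$$

Since $\nabla_xL(x_k,\lambda_k)=Z_k\tilde g_k$ and $Z_k^T(x^+-x_k)=p^z$,

$$L(x^+,\lambda_k)-L(x_k,\lambda_k)=\tilde g_k^Tp^z+\tfrac12p^TW_kp+o(\|p\|^2).$$

With (13) and (21), this becomes $f(x^+)-f_k=g_k^Tp+\frac12p^TW_kp+o(\|p\|^2)$. Therefore

$$\Delta\phi-\Delta\psi=\tfrac12(p^z)^TB_kp^z-\tfrac12p^TW_kp+o(\|p\|^2),$$

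and (20) gives the required estimate. Step 5 can be reached only from a trial of one of these two kinds, which proves the last assertion. ∎

Call iteration $k$ *full* if $Kq_k\le1$. By (19), a full iteration has $\alpha=1$ and $B_kp_k^z=-\tilde g_k$. The following estimates are those behind the classical two-step rate [10, 12].

**Lemma 4.2.** *Under* H1–H3, *$\chi(x)$ lies between two positive multiples of $\|x-x_*\|$ near $x_*$. Along full iterations, both $x=x_{k+1}$ and $x=x_k+p_k$ satisfy*

$$c(x)=O(\chi_k^2),\qquad\chi(x)=O(\|c_k\|)+o(\chi_k). \tag{22}$$

**Proof.** For every $\lambda$ we have $P(x)g(x)=P(x)\nabla_xL(x,\lambda)$. Taking $\lambda=\lambda_*$ gives

$$\chi(x_*+e)=\|A_*^Te\|+\|Z_*^TW_*e\|+o(\|e\|).$$

The sum of the first two terms is a norm in $e$, because $Z_*^TW_*Z_*$ is nonsingular. This proves the first assertion.

Both points in (22) have the form $x=x_k+p_k+O(\chi_k^2)$. Since $\alpha=1$, we get $c(x)=O(\chi_k^2)$. Also

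$$\nabla_xL(x,\lambda_k)=Z_k\tilde g_k+W_kp_k+o(\chi_k)=O(\chi_k),$$

and $P(x)-P_k\to0$. Using $\tilde g_k=-B_kp_k^z$, we obtain

$$\|P(x)g(x)\|=\|(Z_k^TW_kZ_k-B_k)p_k^z+Z_k^TW_kY_ku_k\|+o(\chi_k).$$

Now apply (20) and $\|u_k\|\le\tau\|c_k\|$. ∎

**Theorem 4.1.** *Under* H1–H3, *the two-step rate*

$$\frac{\|x_{k+1}-x_*\|}{\|x_{k-1}-x_*\|}\to0 \tag{23}$$

*holds if and only if $\liminf\chi_k/\delta_k=0$. In particular, it holds if the radii are bounded away from zero. When it holds, we also have*

$$\frac{\|x_k+p_k-x_*\|}{\|x_{k-1}+p_{k-1}-x_*\|}\to0 \tag{24}$$

*along those $k$ for which $x_k$ is a corrected point.*

**Proof.** By Lemma 4.2, (23) is equivalent to $\chi_{k+2}=o(\chi_k)$. By (19) and Lemma 4.1, for large $k$,

$$q_{k+1}\le\frac{\Lambda}{\gamma_1}q_k,\qquad q_{k+2}\le\frac{\chi_{k+2}}{\gamma_1^2\chi_k}q_k. \tag{25}$$

So (23) implies $q_k\to0$.

Conversely, let $\liminf q_k=0$. Then the set $S=\{k:q_k\le\gamma_1/(K\Lambda)\}$ is infinite. For large $k\in S$, iterations $k$ and $k+1$ are both full, and (22) gives

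$$\chi_{k+2}=O(\|c_{k+1}\|)+o(\chi_{k+1})=o(\chi_k)\qquad(k\in S).$$

By (25), every large $k\in S$ has $q_{k+2}\le q_k/2$, and hence $k+2\in S$. So $q_k\to0$ along the indices of one parity, and by (25) along all indices. Thus $S$ contains every large $k$, and (23) follows.

For (24) we use an idea of Byrd [2]. Let $e_k=\|x_{k-1}+p_{k-1}-x_*\|$, where $k$ is large and $x_k$ is corrected. Since $\alpha=1$, the correction in (11) is $O(e_k)$. Hence $\chi_k=O(e_k)$, and $c_k=o(e_k)$ by (21). Lemma 4.2 now gives $\|x_k+p_k-x_*\|=o(e_k)$. ∎

In [17], (23) and (24) are asserted along the whole sequence from H1–H3 alone, by way of a claim that the radii are bounded away from zero. The proof of that claim omits one case. An uncorrected point with $\|p^y\|<\omega\|p\|$ may be accepted with $\theta\le\eta_1$. No correction is then tried, and (12) reduces the radius. A small change to the algorithm removes this case.

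**Corollary.** *Modify* (12) *so that the radius is kept unchanged when an uncorrected point is accepted with $\|p^y\|<\omega\|p\|$ and $\theta\le\eta_1$. Then Theorems* 3.1 *and* 3.2 *remain valid, and* H1–H3 *imply* (23).

**Proof.** We have used only two facts about (12): the new radius lies in $[\gamma_1\delta_k,\delta_{\max}]$, and it equals $\min\{\gamma_2\delta_k,\delta_{\max}\}$ when $\theta\ge\eta_2$. Both remain true. By Lemma 4.1 the radii are now eventually nondecreasing, so Theorem 4.1 applies. ∎

We do not claim (24) at uncorrected points. Byrd [1] and Yuan [16] showed that even full reduced Hessian steps need not converge superlinearly in one step.

## 5. A counterexample

We construct a run of the unmodified algorithm which satisfies H1–H3 and converges only linearly. Let $(\nu,t)$ be polar coordinates in $\Re^2$, and take

$$f=\tfrac12t^2,\qquad c=\nu-1$$

on a neighbourhood of the closed disc $X$ of radius $1/2$ about $x_*=(1,0)^T$. Let $Y$ and $Z$ be the radial and angular unit vectors, which are smooth there. Then $R=1$, $\lambda=0$, $\tilde g=t/\nu$ and $Z_*^TW_*Z_*=1$. Choose

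$$\gamma_1=\tfrac12,\quad\bar\eta=0.01,\quad\eta_1=0.9,\quad\eta_2=0.95,\quad\rho=0.3,\quad r_0=B_0=1,$$

and any admissible values of the other parameters. By (8), the weight stays equal to $1$.

We update $B_k$ by the damped BFGS formula of [17, Section 5], with

$$s_k=Z_{k+1}^T(x_{k+1}-x_k),\qquad y_k=Z_{k+1}^T(g_{k+1}-g_k+A_k\lambda_k).$$

For scalar $B_k$, this formula gives $B_{k+1}=y_k/s_k$ whenever $y_ks_k\ge0.2B_ks_k^2$.

Let $h_0>0$ be small, and define

$$h_k=2^{-k}h_0,\qquad\nu_k=\sqrt{1+4h_k^2},\qquad t_k=\sum_{j\ge k}\arctan h_j.$$

Then $\nu_k=1+2h_k^2+O(h_k^4)$ and $t_k=2h_k+O(h_k^3)$, with constants independent of $h_0$. Start at $(\nu_0,t_0)$ with radius $h_0$. We show by induction that iteration $k$ starts at $(\nu_k,t_k)$ with radius $h_k$ and $B_k=1+O(h_k^2)$.

At this point the tangential Newton step is $-2h_k+O(h_k^3)$, so either dogleg method gives $p^z=-h_k$. Also $|u_k|=\nu_k-1<h_k$, so $\alpha=1$. Since $x_k=\nu_kY_k$, the trial point is $Y_k-h_kZ_k$. Its polar coordinates are exactly

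$$\Big(\sqrt{1+h_k^2},\ t_k-\arctan h_k\Big)=(\nu_{k+1},t_{k+1}).$$

The predicted and actual reductions are

$$\Delta\psi=\frac{t_kh_k}{\nu_k}-\tfrac12B_kh_k^2+\nu_k-1=\tfrac72h_k^2+O(h_k^4),$$

$$\Delta\phi=\tfrac12(t_k^2-t_{k+1}^2)+\nu_k-\nu_{k+1}=3h_k^2+O(h_k^4).$$

Thus $\theta=6/7+O(h_k^2)$ lies strictly between $\bar\eta$ and $\eta_1$. The point is accepted without correction, and the next radius is $h_k/2=h_{k+1}$. Finally,

$$s_k=-\nu_k\sin(\arctan h_k)=-h_k+O(h_k^3),$$

$$y_k=\frac{t_{k+1}}{\nu_{k+1}}-\frac{t_k}{\nu_k}\cos(\arctan h_k)=-h_k+O(h_k^3).$$

No damping occurs, and $B_{k+1}=y_k/s_k=1+O(h_{k+1}^2)$. The constant here does not depend on $B_k$, so the induction closes for small $h_0$.

The iterates stay in $X$ and converge to $x_*$, and both $B_k$ and $Z_k^TW_kZ_k$ tend to $1$. Hence H1–H3 hold, as does the continuity of $Z^Tg$ assumed in [17]. Every trial is accepted, so it does not matter whether (20) is imposed on all trials or only on accepted ones. However,

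$$\|x_k-x_*\|=2h_k(1+o(1)),$$

so the ratios in (23) and (24) tend to $1/4$ and $1/2$, respectively. Both conclusions of [17, Theorem 4.1] therefore fail. The value of $\eta_1$ used here is allowed by that theorem, although it is much larger than the value used in the experiments of [17].
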